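# Degenerate Convex Polynomial Constraint Systems: Uniform Rational Error Bounds and Unramified Implicit Functions

Claude

*Autonomous unpublished manuscript*

This paper studies systems of convex polynomial inequalities in finitely many unknowns, with no constraint qualification and with all coefficients allowed to vary. Fix the size and the degree of the system, and $\epsilon>0$. It is shown that a single piecewise rational function of the data gives the distance to the solution set of every solvable system, within the factor $1+\epsilon$. This function is obtained by a compactness argument, with no bound on its size. It yields necessary and sufficient scalarized conditions for calmness and for Lipschitz lower semicontinuity of such systems. Suppose next that the coefficients depend piecewise polynomially on finitely many parameters, and that the solution mapping is nonempty-valued and lower semicontinuous on a semialgebraic set. Then through each point of its graph there passes a continuous selection that is Lipschitz along every analytic arc. If the parameter set is open, the selection is locally Lipschitz outside a set of codimension two.

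*Keywords:* Calmness, error bound, implicit function, convex polynomial, continuous selection, valued field

*Mathematics Subject Classification:* Primary 49J53; Secondary 90C31, 90C25, 14P10

## 1. Introduction

Much of the stability theory in optimization concerns constraint systems

$$(\mathcal{CS})\qquad f(p,x)\in C$$

and their solution mappings $S(p)=\{x: f(p,x)\in C\}$, where $p$ ranges over a metric space $(P,d)$. Let $\bar x\in S(\bar p)$. The mapping $S$ is *calm* at $(\bar p,\bar x)$ if the modulus

$$\operatorname{clm}S(\bar p,\bar x)=\limsup_{\substack{(p,x)\to(\bar p,\bar x)\\ x\in S(p),\ p\ne\bar p}}\frac{\operatorname{dist}(x,S(\bar p))}{d(p,\bar p)}$$

is finite, an upper limit over the empty set being $0$. It is *Lipschitz lower semicontinuous*, or *inner calm* [3], if $\operatorname{dist}(\bar x,S(p))=O(d(p,\bar p))$ as $p\to\bar p$. To verify either property one must estimate, from the data, the distance to an implicitly defined set.

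Uderzo [20] approaches calmness through an implicit multifunction theorem, whose main hypothesis is the nondegeneracy of a slope, and then examines this hypothesis by scalarization. In Remark 2.2 of that paper he points out two limitations. Nondegeneracy is far from necessary, and calmness does not provide solutions of the perturbed systems. These observations lead to two questions. Can the distance be estimated accurately when the system is degenerate? Do well-behaved implicit functions still exist?

The present paper answers both questions for systems

$$f_i(p,x)\le0,\qquad i=1,\dots,m,\quad x\in\mathbb R^n, \tag{1}$$

in which each $f_i(p,\cdot)$ is a convex polynomial of degree at most $D$. The main results are the following.

- **A uniform error bound** (Theorem 4.1). There is a piecewise rational function $\rho$ of $x$ and of the coefficients, depending only on $n,m,D,\epsilon$, such that $\operatorname{dist}\le\rho\le(1+\epsilon)\operatorname{dist}$ for all solvable systems and all $x$. Thus a fixed number of arithmetic operations and sign tests gives the distance to a prescribed relative accuracy, however degenerate the system is.
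- **A global implicit function theorem** (Theorem 4.5). Let $P\subseteq\mathbb R^k$ be semialgebraic, let the coefficients be piecewise polynomial in $p$, and let $S$ be nonempty-valued and lower semicontinuous. Then every point of $\operatorname{gph}S$ lies on a continuous selection that is piecewise analytic, hence Lipschitz, along all analytic arcs. If $P$ is open, the selection is directionally differentiable everywhere and locally Lipschitz outside a set of dimension at most $k-2$.

The obstacle to such statements is root extraction. Both fail for $x^3=p$, although its solution sets are convex. The first also fails for affine systems over every closed convex cone that is not polyhedral (Proposition 4.3). Roots do occur in convex polynomial systems, as in the diameter of $\{x:x^2\le p\}$, and even in the nearest solution (Remark 4.6). The point is that they are never needed for an almost nearest solution.

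For linear inequalities, the distance is controlled by Hoffman's bound [10] and by Cramer's rule. Rational dependence of solutions on one parameter was studied by Jeroslow [11]. For differentiable convex inequalities, a Lipschitz error bound in terms of the constraint violation requires Abadie's qualification [14]. Camacho [6] has recently given a formula for the calmness modulus of $C^2$ convex systems under right-hand side perturbations. Without a qualification, the known bounds for polynomial and convex polynomial systems are of Hölder type [5, 15]. They are one-sided, and their constants depend on the system. Slot, Steurer and Wiedmer [19] bound solutions of convex polynomial programs over polyhedra in terms of the bit length of the data.

As for selections, Michael's theorem [16] and its definable version [2] give continuity. General semialgebraic multifunctions have Lipschitzian behaviour only outside a set of codimension one [7]. The closest analogue of the present results appears to be the multiparameter version of Rellich's perturbation theorem, due to Kurdyka and Paunescu [13], in which hyperbolicity excludes fractional powers.

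The analysis proceeds as follows.

*Step 1:* a degenerating family of systems is regarded as one system over a non-Archimedean ordered field.

*Step 2:* convexity is used to replace a solution involving roots by one that involves none.

*Step 3:* compactness turns this into finitely many formulas, valid for all real data.

*Step 4:* under lower semicontinuity, the formulas are glued into a continuous selection.

Steps 1 and 3 follow a known scheme. It is used, for instance, in [8] to express subanalytic functions by means of analytic functions, division and roots. Step 2 is the main new ingredient.

Section 2 contains Step 2. Section 3 introduces unramified mappings and the tools needed to handle them. Section 4 presents the main results and discusses their sharpness.

## 2. A descent principle in ordered fields

Throughout the paper, $F$ denotes a real closed field containing $\mathbb R$, and $\|\cdot\|$ is the Euclidean norm. If $A\subseteq\mathbb R^k$ is semialgebraic, $A(F)$ is the subset of $F^k$ defined by the same conditions. By the Tarski–Seidenberg principle, a first-order statement holds in a real closed field if and only if it holds in a real closed extension [4]. This will be called *transfer*.

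An element of $F$ is *bounded* if its absolute value is less than some real number. It is *infinitesimal* if its absolute value is less than every positive real number. The set of infinitesimals is denoted by $\mathfrak m$. Every bounded $a$ differs by an infinitesimal from a unique real number $\operatorname{st}a$.

Let $v$ be the valuation whose ring consists of the bounded elements. Thus $v(a)=v(b)$ means that $a/b$ and $b/a$ are both bounded. Among finitely many nonzero elements with distinct valuations there is a *dominant* one, of which the others are infinitesimal multiples.

**Theorem 2.1.** *Let $K$ be a field with $\mathbb R\subseteq K\subseteq F$. Suppose that:*

$(h_1)$ *$g_1,\dots,g_m$ are polynomials with coefficients in $K$, convex on $F^n$;*

$(h_2)$ *$\theta_0=1,\theta_1,\dots,\theta_N\in F$ are positive, and their valuations are pairwise incongruent modulo $\Gamma=v(K\setminus\{0\})$;*

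$(h_3)$ *$u_0,\dots,u_N\in K^n$, and $\xi=\sum_{r=0}^N\theta_ru_r$ satisfies $g_i(\xi)\le0$ for all $i$.*

*Then there exist $z_1,\dots,z_N\in\mathfrak m$, with $\theta_rz_r\in K$, such that the point*

$$y=u_0+\sum_{r=1}^Nz_r\theta_ru_r\in K^n$$

*satisfies $g_i(y)\le0$ for all $i$.*

*Proof.* One may assume $N\ge1$. Fix $i$ and write

$$G_i(z)=g_i\Big(u_0+\sum_{r=1}^Nz_r\theta_ru_r\Big)=\sum_\alpha c_\alpha z^\alpha=b_0+\sum_{r=1}^Nb_rz_r+Q(z),$$

where $Q$ collects the terms of degree at least two. One has $c_\alpha\in\theta^\alpha K$, where $\theta^\alpha=\theta_1^{\alpha_1}\cdots\theta_N^{\alpha_N}$. In particular, $b_r\in\theta_rK$. The polynomial $Q$ is convex and vanishes at $0$ together with its gradient, so $Q\ge0$. Let $|Q|$ be the largest absolute value of its coefficients, and put $\mathbf 1=(1,\dots,1)$.

The first claim is that

$$|Q|\le M\,Q(\mathbf 1)\quad\text{for some real }M>0. \tag{2}$$

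Assume $Q\ne0$, and let $\Pi$ be obtained by applying $\operatorname{st}$ to the coefficients of $Q/|Q|$. It is a nonzero, nonnegative, convex real polynomial with $\Pi(0)=0$. It suffices to show that $\Pi(\mathbf 1)>0$.

If $\Pi(\mathbf 1)=0$, then $\Pi$ vanishes on the segment from $0$ to $\mathbf 1$, and hence on the line $\mathbb R\mathbf 1$. A finite convex function that is constant on a line is constant on every parallel line [18, Section 8]. Therefore $\sum_r\partial_r\Pi=0$.

Now every monomial $z^\alpha$ of $\Pi$ has $v(c_\alpha)=v(|Q|)$. Hence every monomial $z^\beta$ of $\partial_r\Pi$ satisfies

$$v(\theta^\beta)\in v(|Q|)-v(\theta_r)+\Gamma.$$

By $(h_2)$, no monomial occurs in two different partial derivatives. So all of them vanish, and $\Pi=0$. This contradiction proves (2).

By $(h_3)$,

$$\sum_{r=0}^Nb_r\le-Q(\mathbf 1)\le0. \tag{3}$$

If all $b_r$ vanish, then (2) and (3) give $G_i=0$, and the index $i$ can be discarded. Otherwise, by $(h_2)$, there is a dominant element $b_j$, with $j=j(i)$. Inequality (3) gives $b_j<0$ and $Q(\mathbf 1)\le2|b_j|$. By (2), the coefficients of $Q/b_j$ are bounded.

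If $j(i)=0$, it follows that $G_i<0$ on $\mathfrak m^N$, and $i$ can again be discarded. For each remaining $i$, set

$$T_i(z)={\sum_\alpha}'\,|c_\alpha/b_j|\,z^\alpha,$$

where the sum omits the monomial $z_j$. Then

$$G_i(z)\le|b_j|\,\big(T_i(z)-z_j\big)\qquad\text{whenever }z\ge0. \tag{4}$$

Define $\Theta:F^N\to F^N$ by $\Theta_r=2\sum_{i:\,j(i)=r}T_i$. Its coefficients are nonnegative and bounded, and those of degree at most one are infinitesimal. Moreover, $\Theta$ maps the set

$$W=\{z\in F^N:\ \theta_rz_r\in K\text{ for all }r\}$$

into itself, because $c_\alpha z^\alpha\in K$ for $z\in W$, while $b_j\in\theta_jK$. In view of (4), it remains to find

$$z\in W\cap\mathfrak m^N\quad\text{with}\quad z\ge0,\quad\Theta(z)\le2z. \tag{5}$$

Let $\tau=2\max_r\Theta_r(0)\in\mathfrak m$. The mapping $\Theta$ sends $[0,\tau]^N$ into itself. By Brouwer's theorem and transfer, it has a fixed point $w$ in this box. Renumber the variables so that $w_1\ge\dots\ge w_N$. Put $z^0=0$ and $z^{k+1}=\Theta(z^k)$. These points belong to $W$, and $0\le z^k\le w$ by monotonicity. One shows by induction on $k\le N$ that

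$$w_r-z^k_r\in w_r\mathfrak m\qquad\text{for }r\le k. \tag{6}$$

There is nothing to prove for $k=0$. Assume (6), take $r\le k+1$, and examine

$$w_r-z_r^{k+1}=\Theta_r(w)-\Theta_r(z^k)$$

term by term. Let $\gamma z^\alpha$ be a term of $\Theta_r$.

- If it contains a variable of index $s\ge r$, then $\gamma w^\alpha\in w_s\mathfrak m\subseteq w_r\mathfrak m$. Its value at $z^k$ lies between $0$ and $\gamma w^\alpha$.
- Otherwise, (6) applies to all its variables. Hence $\gamma w^\alpha-\gamma(z^k)^\alpha\in\gamma w^\alpha\mathfrak m$, where $0\le\gamma w^\alpha\le\Theta_r(w)=w_r$.

In both cases the contribution belongs to $w_r\mathfrak m$, which completes the induction.

The point $z=z^N$ therefore satisfies $\Theta(z)\le\Theta(w)=w\le2z$. This proves (5). $\square$

To apply Theorem 2.1, one needs a field over which every algebraic point has the form required in $(h_2)$ and $(h_3)$. Let $\overline K$ be the algebraic closure of $K$ in $F(\sqrt{-1})$, and let $\mathcal O$ be the valuation ring of its elements of bounded modulus. The *henselization* $K^h$ is the fixed field of the $K$-automorphisms of $\overline K$ that preserve $\mathcal O$. Complex conjugation is one of them, so $K^h\subseteq F$. The following facts are standard [9, Chapters 3–5].

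$(v_1)$ The fields $K$ and $K^h$ have the same value group and the same residue field $\mathbb R$. Thus every nonzero element of $K^h$ belongs to $a(1+\mathfrak m)$ for some $a\in K$.

$(v_2)$ Hensel's lemma holds in $K^h$. For a polynomial with bounded coefficients in $K^h$, each simple real root of its standard part is the standard part of a root in $K^h$.

$(v_3)$ If $L\subseteq F$ is a finite extension of $K^h$, its degree equals the index of the value group of $K^h$ in that of $L$. This is Ostrowski's theorem in residue characteristic zero, both residue fields being $\mathbb R$. Consequently, $L$ has a basis over $K^h$ as in $(h_2)$.

**Corollary 2.2.** *Let $H=K^h$, and let $g_1,\dots,g_m$ be polynomials over $H$, convex on $F^n$. Suppose that $\Sigma=\{\xi\in F^n:g_i(\xi)\le0\text{ for all }i\}$ is nonempty. Then:*

$(a_1)$ *for every $x\in H^n$ there exist $y\in\Sigma\cap H^n$ and $\iota\in\mathfrak m$ such that $\|y-x\|\le(1+\iota)\operatorname{dist}(x,\Sigma)$;*

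$(a_2)$ *the sets $\Sigma\cap H^n$ and $\Sigma$ have the same affine hull in $F^n$.*

*Proof.* $(a_1)$ After a translation, $x=0$. By transfer, $\Sigma$ has a point $\xi$ of least norm, whose coordinates lie in the real closure of $H$ in $F$. Expand $\xi=\sum_r\theta_ru_r$ by $(v_3)$, and let $y$ be given by Theorem 2.1 over $H$.

For each coordinate $l$, the nonzero terms $\theta_ru_{r,l}$ have distinct valuations. So each has absolute value at most $|\xi_l|$ times an element of $1+\mathfrak m$. Since the $z_r$ are infinitesimal, a bound of the same form holds for $|y_l|$.

$(a_2)$ The affine hull of $\Sigma\cap H^n$ is defined by affine equations over $H$. If the assertion fails, there is an affine function $\ell$ over $H$ that vanishes on $\Sigma\cap H^n$ and is positive at some $\xi\in\Sigma$. By transfer, $\xi$ can be taken algebraic over $H$. Cauchy's bound for the roots of a polynomial, applied to $1/\ell(\xi)$, gives $b\in H$ with $0<b\le\ell(\xi)$. By $(a_1)$, the system with the additional constraint $b-\ell\le0$ has a solution in $H^n$. This is a contradiction. $\square$

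## 3. Semialgebraic analysis tools

### 3.1. Unramified mappings

For $e\in\mathbb N$, let

$$\Omega_e=\Big\{r\in\mathbb R^e:\ \sum_{j=1}^ej2^j|r_j|<\tfrac12\Big\}.$$

For $r\in\Omega_e$, the right-hand side of the equation

$$z=1+\sum_{j=1}^er_jz^j \tag{7}$$

maps $[0,2]$ into $[1/2,3/2]$ with Lipschitz constant at most $1/4$. Denote its unique fixed point by $\Lambda(r)$. The function $\Lambda$ is semialgebraic. By the classical implicit function theorem, it extends analytically to a neighbourhood of the closure of $\Omega_e$. Equations of the form (7), which are uniformly nondegenerate, are the only nonlinear equations that will have to be solved.

**Definition 3.1.** A *regular formula* on $\mathbb R^k$ is an expression

$$\varphi=R_0\,\frac{\Lambda(R)}{\Lambda(R')},$$

where $R_0$ and the $e$ components of $R$ and $R'$ are quotients of real polynomials. Its domain is the open set on which the denominators do not vanish and $R,R'\in\Omega_e$.

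A function on a semialgebraic set $A$ is *unramified* if $A$ has a finite semialgebraic partition such that, on each piece, the function agrees with a regular formula defined on that piece. It is *piecewise rational* if the formulas can be taken of the form $R_0$. For mappings, these terms are understood componentwise. Continuity is not required.

**Lemma 3.2.** *Let $K$ be a field with $\mathbb R\subseteq K\subseteq F$. Every $y\in K^h$ can be written as $a\Lambda(r)/\Lambda(r')$, with $a\in K$ and $r,r'\in(K\cap\mathfrak m)^e$ for some $e$.*

*Proof.* By $(v_1)$, it suffices to consider $y\in1+\mathfrak m$. Let $\sigma_1=\mathrm{id},\sigma_2,\dots,\sigma_e$ be the $K$-embeddings of $L=K(y)$ into $\overline K$, and put $\mathcal O_j=\sigma_j^{-1}(\mathcal O)$.

Observe that $\mathcal O_j=\mathcal O_1$ only for $j=1$. Indeed, extend $\sigma_j$ to an automorphism $\sigma$ of $\overline K$. If $\mathcal O_j=\mathcal O_1$, then $\sigma^{-1}(\mathcal O)$ and $\mathcal O$ both extend $\mathcal O_1$. By the conjugation theorem for valuations, $\sigma^{-1}(\mathcal O)=\tau(\mathcal O)$ for an $L$-automorphism $\tau$. Then $\sigma\tau$ preserves $\mathcal O$, so it fixes $L\subseteq K^h$, whence $\sigma_j=\mathrm{id}$.

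The distinct rings among the $\mathcal O_j$ are incomparable, since they extend the same valuation ring of $K$ to an algebraic extension. By the weak approximation theorem [9, Section 3.2], their intersection $B$ maps onto the product of their residue fields, and $\mathcal O_1$ is a localization of $B$.

Write $y=b/c$, where $b,c\in B$ and $c$ is a unit of $\mathcal O_1$. Multiply $b$ and $c$ by an element of $B$ with residue $1/\operatorname{st}c$ at $\mathcal O_1$ and residue $0$ at the other rings. After this change, $b,c\in1+\mathfrak m$, while $\sigma_j(b)$ and $\sigma_j(c)$ have infinitesimal modulus for $j\ge2$. Therefore

$$\prod_{j=1}^e\big(1-\sigma_j(c)z\big)=1-z+\sum_{j=1}^er_jz^j,\qquad r_j\in K\cap\mathfrak m.$$

This polynomial vanishes at $1/c$, so $1/c=\Lambda(r)$. In the same way $1/b=\Lambda(r')$. $\square$

For $a\in F^k$, let $\mathbb R(a)$ be the field generated over $\mathbb R$ by the coordinates of $a$.

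**Lemma 3.3.** *Let $A\subseteq\mathbb R^k$ and $G\subseteq A\times\mathbb R^n$ be semialgebraic. Suppose that, for every $F$ and every $a\in A(F)$, there is $y$ with coordinates in $\mathbb R(a)^h$ such that $(a,y)\in G(F)$. Then $G$ contains the graph of an unramified mapping on $A$. If the coordinates of $y$ can always be taken in $\mathbb R(a)$, the mapping can be taken piecewise rational.*

*Proof.* For each $n$-tuple $\varphi$ of regular formulas, let $A_\varphi$ be the semialgebraic set of those $a\in A$ at which $\varphi$ is defined and $(a,\varphi(a))\in G$. By Lemma 3.2, the sets $A_\varphi(F)$ cover $A(F)$ for every $F$.

Suppose that no finite family of the $A_\varphi$ covers $A$. Then some ultrafilter on $A$ contains all their complements. The corresponding ultrapower $F$ of $\mathbb R$ is real closed. The inclusion $A\to\mathbb R^k$ represents a point of $A(F)$ that lies in no $A_\varphi(F)$, a contradiction.

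A finite subcover gives the required partition. For the last assertion, use only rational formulas. $\square$

**Remark 3.4.** By $(v_2)$, the value of an unramified function at a point with coordinates in $K^h$ belongs to $K^h$. Applying Lemma 3.3 to graphs, one sees that sums, products, quotients and compositions of unramified functions are unramified wherever they are defined. The same holds for definitions by finitely many semialgebraic cases, and hence for maxima and minima.

The next lemma describes the Lipschitzian behaviour of these mappings. An *analytic arc* is the restriction to $[0,1]$ of a mapping that is analytic near $[0,1]$.

**Lemma 3.5.** *Let $s$ be continuous and unramified on a semialgebraic set $P\subseteq\mathbb R^k$.*

$(a_1)$ *For every analytic arc $\gamma$ in $P$, the interval $[0,1]$ is a finite union of closed intervals on each of which $s\circ\gamma$ is the restriction of an analytic mapping. In particular, $s\circ\gamma$ is Lipschitz.*

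$(a_2)$ *If $P$ is open, then $s$ is directionally differentiable at every point. It is locally Lipschitz outside a real algebraic set of dimension at most $k-2$.*

*Proof.* One may assume that $s$ is scalar.

$(a_1)$ Let $t_0\in[0,1)$. For $t>t_0$ close to $t_0$, the arc stays in one piece of the partition, on which $s=R_0\Lambda(R)/\Lambda(R')$. The functions $R\circ\gamma$, $R'\circ\gamma$ and $R_0\circ\gamma$ are meromorphic at $t_0$. They are bounded to the right of $t_0$: the first two take values in $\Omega_e$, and $|R_0|\le3|s|$. Hence they are analytic at $t_0$.

Since $\Lambda$ is analytic and positive near the closure of $\Omega_e$, the continuous function $s\circ\gamma$ agrees with an analytic function on some interval $[t_0,t_0+\tau]$. The same argument applies on the left, and compactness gives the assertion.

$(a_2)$ Directional differentiability follows from $(a_1)$. Consider all nonzero polynomials that occur in descriptions of the pieces by sign conditions, or as numerators and denominators in the formulas. Let $q$ be the product of their distinct irreducible factors. Since $q$ is square-free, $E=\{q=0,\ \nabla q=0\}$ has dimension at most $k-2$.

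Near a point where $q\ne0$, a single formula applies, so $s$ is analytic. Near a point of $P\setminus E$ where $q=0$, take $t=q$ as one of the local analytic coordinates. Each polynomial under consideration is then a power of $t$ times a nonvanishing analytic function. Thus a single formula applies on each side of $\{t=0\}$. Its rational entries are bounded on that side, so they extend analytically across $\{t=0\}$. Hence $s$ is analytic up to the boundary on both sides. Being continuous, it is locally Lipschitz. $\square$

### 3.2. Gluing and extension

In this subsection $P$ is a nonempty semialgebraic set, and the words open and closed refer to its relative topology. Two facts from [4, Chapter 2] will be used.

$(s_1)$ For any finite semialgebraic partition $\{A_l\}$ of $P$, there is a closed semialgebraic $Z\subseteq P$, with $\dim Z<\dim P$, such that every $A_l\setminus Z$ is open. One may take the trace on $P$ of the closure of $\bigcup_l(\operatorname{cl}A_l\setminus A_l)$, with closures taken in $\mathbb R^k$.

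$(s_2)$ Every closed semialgebraic $Z\subseteq P$ is the zero set of a continuous piecewise polynomial function $\eta_Z\ge0$. Indeed, the finiteness theorem gives $Z=P\cap\bigcup_i\bigcap_j\{h_{ij}\le0\}$ with finitely many polynomials $h_{ij}$, and one takes $\eta_Z=\min_i\max_j\max\{h_{ij},0\}$.

The second part of the next lemma is an analogue of the extension theorem of Kollár and Nowak for hereditarily rational functions [12].

**Lemma 3.6.** $(a_1)$ *Let finitely many open semialgebraic sets $W_l$ cover $P$, and let $s_l:W_l\to\mathbb R^n$ be continuous and unramified. Then there is a continuous unramified mapping $s$ on $P$ with*

$$s(p)\in\operatorname{conv}\{s_l(p):\ p\in W_l\}\qquad\text{for all }p\in P.$$

$(a_2)$ *Every continuous unramified mapping $w$ on a closed semialgebraic set $Z\subseteq P$ has a continuous unramified extension to $P$.*

*Proof.* $(a_1)$ Put $\eta_l=\eta_{P\setminus W_l}$ and $\psi_l=\max\{2\eta_l-\max_j\eta_j,\,0\}$. Then $\sum_l\psi_l>0$, and $\psi_l$ vanishes near every point outside $W_l$. Take $s=\sum_l\psi_ls_l/\sum_l\psi_l$.

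$(a_2)$ Use induction on $\dim Z$, the case $Z=\varnothing$ being trivial. Apply $(s_1)$ to $Z$. This gives a closed set $Z'\subseteq Z$ of smaller dimension and a partition of $Z\setminus Z'$ into sets $Z_1,\dots,Z_N$, open in $Z$. On $Z_l$, the mapping $w$ is given by a tuple $\varphi_l$ of regular formulas.

Let $s_0$ be a continuous unramified extension of $w|_{Z'}$ to $P$, and put $W_0=P\setminus Z$. For $l\ge1$, let $W_l$ consist of those $p\in(P\cap\operatorname{dom}\varphi_l)\setminus(Z\setminus Z_l)$ for which

$$\|p-p'\|+\|\varphi_l(p)-w(p')\|<\eta_{Z'}(p)\quad\text{for some }p'\in Z_l. \tag{8}$$

This set is open and semialgebraic, and $W_l\cap Z=Z_l$. Apply $(a_1)$ on $P\setminus Z'$ to $s_0|_{W_0}$ and the $\varphi_l|_{W_l}$. Extend the resulting mapping $s$ by $w$ on $Z'$. Then $s=w$ on $Z$.

It remains to check continuity at $p_0\in Z'$. As $p\to p_0$, one has $s_0(p)\to w(p_0)$. By (8) and the continuity of $w$, also $\varphi_l(p)\to w(p_0)$ along $W_l$. Hence $s(p)\to w(p_0)$. $\square$

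## 4. Error bounds and implicit functions for convex polynomial constraints

### 4.1. The solvable case

Fix $n,m,D\in\mathbb N$. An $m$-tuple $g$ of convex polynomials on $\mathbb R^n$ of degree at most $D$ is identified with its vector of coefficients. Put

$$\operatorname{Sol}(g)=\{y\in\mathbb R^n:\ g_i(y)\le0\text{ for all }i\},\qquad \mathcal D=\{(g,x):\ \operatorname{Sol}(g)\ne\varnothing,\ x\in\mathbb R^n\}.$$

By the Tarski–Seidenberg principle, the set $\mathcal D$ and the function $\operatorname{dist}(x,\operatorname{Sol}(g))$ on it are semialgebraic.

**Theorem 4.1.** *For every $\epsilon>0$ there exist a piecewise rational function $\rho:\mathcal D\to\mathbb R$ and an unramified mapping $\pi:\mathcal D\to\mathbb R^n$, depending only on $n,m,D,\epsilon$, such that, for all $(g,x)\in\mathcal D$,*

$$\operatorname{dist}(x,\operatorname{Sol}(g))\le\rho(g,x)\le(1+\epsilon)\operatorname{dist}(x,\operatorname{Sol}(g)) \tag{9}$$

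*and*

$$\pi(g,x)\in\operatorname{Sol}(g),\qquad\|\pi(g,x)-x\|\le(1+\epsilon)\operatorname{dist}(x,\operatorname{Sol}(g)). \tag{10}$$

*Proof.* Let $a=(g,x)\in\mathcal D(F)$ and $K=\mathbb R(a)$. Let $\delta$ be the distance from $x$ to the solution set of $g$ in $F^n$. Corollary 2.2$(a_1)$ gives a solution $y$ with coordinates in $K^h$ and $\|y-x\|\in\delta(1+\mathfrak m)$. In particular, $y$ satisfies the semialgebraic requirement (10). Lemma 3.3 yields $\pi$.

If $\delta=0$, the value $0\in K$ satisfies (9). Otherwise, let $\mu=\max_l|y_l-x_l|\in K^h$. The quotient $\delta/\mu$ is bounded and has a positive standard part $c$, so $c\mu\in\delta(1+\mathfrak m)$. By $(v_1)$, there is $b\in K$ with $b\in\delta(1+\mathfrak m)$. Then $(1+\epsilon/2)b\in K$ lies between $\delta$ and $(1+\epsilon)\delta$. The last assertion of Lemma 3.3 yields $\rho$. $\square$

Scalarization and Helly's theorem carry this estimate over to infinitely many constraints, and hence to nonsmooth convex systems. Let $\mathbb Y$ be a Banach space, let $f:P\times\mathbb R^n\to\mathbb Y$, and let

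$$C=\{y\in\mathbb Y:\ \langle y^*,y\rangle\le\beta(y^*)\text{ for all }y^*\in\mathcal Y\},$$

where $\varnothing\ne\mathcal Y\subseteq\mathbb Y^*$ and $\beta:\mathcal Y\to\mathbb R$. Write $f_{y^*}(p,x)=\langle y^*,f(p,x)\rangle-\beta(y^*)$.

**Corollary 4.2.** *Consider $(\mathcal{CS})$ with $f$ and $C$ as above, and let $\bar x\in S(\bar p)$. Suppose that:*

$(h_1)$ *$(P,d)$ is a metric space;*

$(h_2)$ *$f_{y^*}(p,\cdot)$ is a convex polynomial of degree at most $D$, for all $p\in P$ and $y^*\in\mathcal Y$.*

*Let $\rho$ be given by Theorem 4.1 with $m=n$. Whenever $S(p)\ne\varnothing$, define*

$$\Delta(p,x)=\sup_{y_1^*,\dots,y_n^*\in\mathcal Y}\rho\big((f_{y_1^*}(p,\cdot),\dots,f_{y_n^*}(p,\cdot)),x\big).$$

*Then*

$$\operatorname{dist}(x,S(p))\le\Delta(p,x)\le(1+\epsilon)\operatorname{dist}(x,S(p)). \tag{11}$$

*Consequently, $S$ is calm at $(\bar p,\bar x)$ if and only if*

$$\mathrm c=\limsup_{\substack{(p,x)\to(\bar p,\bar x)\\ f(p,x)\in C,\ p\ne\bar p}}\frac{\Delta(\bar p,x)}{d(p,\bar p)}<\infty,$$

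*and one has $\mathrm c/(1+\epsilon)\le\operatorname{clm}S(\bar p,\bar x)\le\mathrm c$. If $S$ is nonempty-valued near $\bar p$, it is Lipschitz lower semicontinuous at $(\bar p,\bar x)$ if and only if $\Delta(p,\bar x)=O(d(p,\bar p))$.*

*Proof.* Let $r$ be the supremum of the distances from $x$ to the intersections of $n$ sets of the form $\{f_{y^*}(p,\cdot)\le0\}$. Clearly $r\le\operatorname{dist}(x,S(p))$.

Consider the family consisting of all the sets $\{f_{y^*}(p,\cdot)\le0\}$ and the closed ball of radius $r$ about $x$. Any $n+1$ members intersect. This follows from the definition of $r$ if the ball is among them, and from $S(p)\ne\varnothing$ otherwise. By Helly's theorem [18, Section 21] and the compactness of the ball, the whole family intersects. Thus $r=\operatorname{dist}(x,S(p))$, and (11) follows from (9). The other assertions follow from the definitions. $\square$

For polyhedral $C$, the set $\mathcal Y$ can be taken finite, and $\Delta$ is piecewise rational in the data. Among finite-dimensional closed convex cones, only the polyhedral ones admit such a residual.

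**Proposition 4.3.** *Let $C\subseteq\mathbb R^m$ be a closed convex cone that is not polyhedral. Then there is a system $(\mathcal{CS})$, with $f$ affine in each of $p\in(0,1]$ and $x$, which is solvable for all $p$ and satisfies*

$$\operatorname{dist}(0,S(p))\to0,\qquad \operatorname{dist}(0,S(p))/p\to\infty\qquad\text{as }p\downarrow0.$$

*In particular, no piecewise rational function of $p$ is within constant factors of $\operatorname{dist}(0,S(p))$.*

*Proof.* By Mirkil's theorem [17], a closed convex cone whose projections are all closed is polyhedral. So there are a subspace $V$ and a point $a\in\operatorname{cl}(C+V)\setminus(C+V)$. For $x=(x',x'')\in\mathbb R^m\times V$, put

$$f(p,x)=p(a+x')+x''.$$

There are arbitrarily small vectors $x'$ for which $a+x'+w\in C$ with some $w\in V$. Then $(x',pw)\in S(p)$ for all $p$. This proves solvability and the first limit.

If the second limit failed, there would be $p_j\downarrow0$ and $x_j\in S(p_j)$ with $x_j/p_j$ bounded. Passing to a limit along a subsequence in $a+x_j'+x_j''/p_j\in C$ would give $a\in C+V$.

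Finally, a positive piecewise rational function is comparable near $0$ to an integer power of $p$. No such power is compatible with both limits. $\square$

**Remark 4.4.** $(r_1)$ Theorem 4.1 extends to nonconvex, nonsmooth constraints $\min_j\max_ig_{ij}(x)\le0$ built from finitely many convex polynomials. One takes the best of the values furnished by the solvable subsystems.

$(r_2)$ In general $\pi$ cannot be piecewise rational. For $|p|\le1$, the polynomial $(x^3+x-p)^2$ is convex in $x$, its second derivative being $2(15x^4+12x^2-6px+1)$. Its unique real zero is not a rational function of $p$ on any interval. Convex sextics without rational solutions also appear in [19].

$(r_3)$ The proof gives no bound on the number of pieces or on the degrees in $\rho$. For rational $\epsilon$, a residual can be found in principle. One enumerates the possible shapes of formulas and uses Tarski's procedure to decide whether some choice of coefficients satisfies (9). No practical efficiency is claimed.

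### 4.2. The lower semicontinuous case

Recall that $S$ is *lower semicontinuous* on $P$ if $\operatorname{dist}(x_0,S(p))\to0$ as $p\to p_0$ in $P$, for every $(p_0,x_0)\in\operatorname{gph}S$. The induction on dimension in the next proof follows the pattern of the definable Michael theorem [2]. The metric projection cannot be used to construct the selection here, because it need not be unramified.

**Theorem 4.5.** *Let $S$ be the solution mapping of system (1). Suppose that:*

$(h_1)$ *$P\subseteq\mathbb R^k$ is semialgebraic, and $S(p)\ne\varnothing$ for all $p\in P$;*

$(h_2)$ *each $f_i(p,\cdot)$ is a convex polynomial of degree at most $D$;*

$(h_3)$ *the coefficients are unramified functions of $p$, for instance polynomials or piecewise polynomials with semialgebraic pieces.*

*Then $S$ is lower semicontinuous on $P$ if and only if, for every $(\bar p,\bar x)\in\operatorname{gph}S$, there is a continuous unramified mapping $s:P\to\mathbb R^n$ such that*

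$$s(\bar p)=\bar x,\qquad s(p)\in S(p)\quad\text{for all }p\in P.$$

*Such a selection is piecewise analytic and Lipschitz along every analytic arc in $P$. If $P$ is open, it is directionally differentiable everywhere and locally Lipschitz outside an algebraic set of dimension at most $k-2$.*

*Proof.* The last assertions follow from Lemma 3.5. Continuous selections through all points of the graph clearly imply lower semicontinuity. For the converse, use induction on $\dim P$. If $P$ is finite, any selection through $(\bar p,\bar x)$ will do. Let $\dim P\ge1$.

For $a\in P(F)$, the coefficients of $f(a,\cdot)$ lie in $\mathbb R(a)^h$, by Remark 3.4. Hence Corollary 2.2$(a_2)$ and Lemma 3.3 give unramified selections $y_0,\dots,y_n$ of $S$ with

$$\operatorname{aff}\{y_0(p),\dots,y_n(p)\}=\operatorname{aff}S(p)\qquad\text{for all }p\in P.$$

By $(s_1)$, there is a closed semialgebraic set $Z\subseteq P$ of smaller dimension, containing $\bar p$, with the following properties. On $U=P\setminus Z$, the $y_j$ and the coefficients of $f$ are continuous, and $\dim S(p)$ is locally constant.

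By induction, $S|_Z$ has a continuous unramified selection through $(\bar p,\bar x)$. Extend it by Lemma 3.6$(a_2)$ to a continuous unramified mapping $w:P\to\mathbb R^n$. Put $\delta(p)=\operatorname{dist}(w(p),S(p))$. Lower semicontinuity of $S$ gives

$$\delta(p)\to0\qquad\text{as }p\to p_0\in Z. \tag{12}$$

On $U$, the function $\delta$ is lower semicontinuous, because the graph of $S$ is closed over $U$. For $p\in U$ and $c\in\mathbb R^n$, define

$$T(p)=\{x\in S(p):\ \|x-w(p)\|<2\delta(p)+\eta_Z(p)\},$$

$$X(p,c)=y_0(p)+\sum_{j=1}^nc_j\big(y_j(p)-y_0(p)\big).$$

The next step is to find an unramified mapping $c:U\to\mathbb R^n$ such that

$$X(p,c(p))\in T(p)\cap\operatorname{ri}S(p)\qquad\text{for all }p\in U, \tag{13}$$

where $\operatorname{ri}$ denotes the relative interior.

Let $a\in U(F)$ and $H=\mathbb R(a)^h$. Corollary 2.2$(a_1)$ gives $y\in S(a)\cap H^n$ with $\|y-w(a)\|\le2\delta(a)$. The barycentre $b$ of the $y_j(a)$ belongs to $H^n\cap\operatorname{ri}S(a)$. With

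$$\tau=\min\Big\{1,\ \frac{\eta_Z(a)}{1+\|b-y\|^2}\Big\}\in H,$$

the point $y+\tau(b-y)$ belongs to $T(a)\cap\operatorname{ri}S(a)$. It equals $X(a,c)$ for some $c\in H^n$, since a linear system over $H$ that is solvable over $F$ is solvable over $H$. Lemma 3.3 now gives (13).

Partition $U$ into semialgebraic pieces $A_l$, on each of which $c$ is given by a tuple $\varphi_l$ of regular formulas. The mapping

$$s_l(p)=X(p,\varphi_l(p))$$

is continuous and unramified on $U\cap\operatorname{dom}\varphi_l$, and $s_l(p)\in\operatorname{aff}S(p)$. It must be shown that $s_l(p)\in T(p)$ for all $p$ near any given $p_0\in A_l$.

The strict inequality in the definition of $T$ persists, because $\delta$ is lower semicontinuous on $U$. To check feasibility, let $r=\dim S(p_0)$. By (13), the point $s_l(p_0)$ is a convex combination, with positive weights, of affinely independent points $x_0,\dots,x_r\in S(p_0)$. If $p_\nu\to p_0$, lower semicontinuity of $S$ provides $x_j^\nu\in S(p_\nu)$ with $x_j^\nu\to x_j$. For large $\nu$ these points are affinely independent. Since $\dim S(p_\nu)=r$, they span $\operatorname{aff}S(p_\nu)$. The barycentric coordinates of $s_l(p_\nu)$ converge to those of $s_l(p_0)$, so they are eventually positive. Hence $s_l(p_\nu)\in S(p_\nu)$ for large $\nu$, as required.

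Let $W_l$ be the interior, relative to $U$, of $\{p\in U\cap\operatorname{dom}\varphi_l:\ s_l(p)\in T(p)\}$. These semialgebraic sets cover $U$. Since $T$ has convex values, Lemma 3.6$(a_1)$ gives a continuous unramified selection $s$ of $T$ on $U$.

Set $s=w$ on $Z$. Then $s$ is an unramified selection of $S$ through $(\bar p,\bar x)$. Its continuity at the points of $Z$ follows from (12) and the inequality $\|s-w\|\le2\delta+\eta_Z$. $\square$

**Remark 4.6.** $(r_1)$ *The nearest solution does not have these properties.* For $p\in[0,1]$, consider

$$x_1^4+p(1-x_1-x_2)\le0,\qquad 1-x_1-x_2\le0.$$

Here $S(0)=\{0\}\times[1,\infty)\subseteq S(p)$, and Slater's condition holds for $p>0$. So $S$ is lower semicontinuous. The solution of least norm tends to $(0,1)$ as $p\downarrow0$. For $p>0$ the second constraint is redundant, and the multiplier rule gives $x_1/x_2=1-4x_1^3/p$. Hence $x_1\sim(p/4)^{1/3}$. In particular, one cannot take $\epsilon=0$ in (10).

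$(r_2)$ *Codimension two is sharp.* For $p\in\mathbb R^2$, consider

$$(p_1^4+p_2^6)\,x=p_1^3p_2^2,\qquad x^4\le p_2^2,$$

the equation being read as two affine inequalities. For $p\ne0$, put $\sigma^{12}=p_1^4+p_2^6$ with $\sigma>0$. The solution of the equation satisfies $|x|\le p_2^2/\sigma^3\le|p_2|^{1/2}$. Thus $S$ is single-valued and continuous, with $S(0)=\{0\}$. Since $S(t^3,t^2)=\{t/2\}$, it is not calm at the origin.

$(r_3)$ *Lower semicontinuity cannot be replaced by the existence of one continuous selection.* The equation

$$p_1^3p_2\,x_1+(p_1^3-p_2^3p_3)\,x_2=p_1^4,$$

of the type studied in [1, 12], has a continuous solution with $x_1=p_3^{1/3}$. This value of $x_1$ is forced wherever $p_1=p_2p_3^{1/3}\ne0$. By continuity it is forced on the $p_3$-axis, along which no continuous solution is therefore Lipschitz.

$(r_4)$ If $S$ is single-valued and continuous, the regularity asserted in Theorem 4.5 holds for $S$ itself. In the set-valued case the theorem concerns selections. For example, $x^4\le p^2$ defines a lower semicontinuous mapping that is not calm at $(0,0)$. Calmness of the whole mapping is decided by Corollary 4.2.
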